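# One Model Suffices: Online Federated Learning via Loss-Driven Learning Rates amidst Concept Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that adapt optimally to unknown concept drift in Federated Learning (FL) train several models at different time scales. We ask whether a server can do as well with one *FedAvg* model, when it controls only the learning rate and reads only one loss value per round. We show that it can. For convex Lipschitz losses, a randomized learning-rate scheduler has expected *dynamic regret* $O(\min\{\sqrt{(L+1)T},\ \Delta^{1/3}T^{2/3}+\sqrt T\})$, where $L$ is the number of drift events and $\Delta$ is their total magnitude. The scheduler knows none of $L,\Delta,T$, and no sequence of learning rates in $[0,1]$ improves the bound by more than a constant factor. With noisy gradients and losses, and for *FedOMD*, the bound holds up to a factor $\log^{3/2}T$. Randomization is necessary: among deterministic schedulers with $O(\sqrt T)$ stationary regret, the optimal rate in $\Delta$ is $\Delta^{1/2}T^{3/4}$.

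## I. Introduction

In FL, clients train a shared model on data that stays on their devices [2]. When the data distribution changes over time, the model can become stale. Ganguly and Aggarwal [1] measure this *concept drift* by the number $L$ of changes in the global loss and by their total size $\Delta$. Their algorithm Master-FL needs neither quantity, and they bound its dynamic regret by $\tilde O(\Psi)$, where

$$\Psi=\min\Big\{\sqrt{(L+1)T},\ \Delta^{1/3}T^{2/3}+\sqrt T\Big\}.$$

Master-FL interrupts training at random times to run short instances of *FedAvg*, each with its own model and learning rate. Afterwards it resumes the interrupted model. Its tests, however, read only scalar losses. This suggests a question: **can the server discard the instances and simply set the learning rate of one model from its loss curve?**

There are two obstacles. A probe with a large learning rate moves the only model, and there is no checkpoint to return to. A gentle probe does little damage, but it lowers the loss so slightly that a small drift can cancel the effect. We find a distribution of probes that overcomes both obstacles. Our contributions are as follows.

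1. We give a scheduler, Solo-FL, that never copies, reloads or inspects the model and stores $O(\log T)$ scalars. With full-batch *FedAvg* its expected dynamic regret is $O(\Psi)$, with no logarithmic factor.
2. With stochastic gradients and noisy loss reports, it attains $O(\Psi\log^{3/2}T)$ for both *FedAvg* and *FedOMD* [3].
3. We prove that $\Psi$ is optimal among all schedulers, and that both the loss reports and the randomness are needed. We also determine the optimal deterministic rate.

| Reference | Models | Adapts using | Drift known | Dynamic regret |
|---|---|---|---|---|
| [5] | 1 | nothing | no | $O((L+1)\sqrt T)$ |
| [6] | 1 | nothing | yes | $O(\Delta^{1/3}T^{2/3})$ for $\Delta\ge1$ |
| [8] | $\Theta(\log T)$ | gradients | no | $O(\Psi)$ |
| [10] | $O(\epsilon^{-1}\log\log T)$ | losses of all models | no | $\tilde O(T^{\epsilon/2}\Psi)$ |
| [1] | one per instance | scalar losses | no | $\tilde O(\Psi)$ |
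| **This work** | **1** | **one loss per round** | **no** | $O(\Psi)$ |

*Table I. Guarantees for convex Lipschitz losses, expressed in terms of $L$ and $\Delta$.*

Section II reviews earlier work and Section III formulates the problem. Section IV describes the scheduler, and Section V presents the results. Proofs are in the appendices.

## II. Related Work on Adaptation in Dynamic Environments

Zinkevich [5] introduced dynamic regret. Besbes, Gur and Zeevi [6] showed that $\Delta^{1/3}T^{2/3}$ is the minimax rate under noisy gradient feedback, using restarts tuned to $\Delta$. Jadbabaie et al. [7] tune online, but must observe the variation, which is a supremum over all models.

Ensembles remove this requirement. Ader [8] attains $O(\Psi)$, as one sees by applying its path-length bound to a comparator that is constant on each interval of Lemma 1 below. Strongly adaptive methods attain $\tilde O(\Psi)$ [9]. Lu and Hazan [10] reduce the ensemble to $O(\log\log T)$ members at a polynomial cost in regret. These methods also compete with arbitrary comparator sequences, which we do not attempt.

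Learning rates have been used to respond to drift before. Adaptive-FedAvg [11] does so heuristically. The schedules analyzed by Fahrbach et al. [12] depend on the sizes of the shifts, and Park et al. [13] tune the rate to an estimate of distribution shift. Periodic increases of the rate are common in practice [14]. We know of no earlier scheduler that attains $\Psi$ from loss values alone, even up to logarithms.

We take the doubling blocks, the pair of tests and the idea of waiting for a first successful probe from Wei and Luo [4] and from [1]; see also [15]. Test 1 uses Page's cumulative sum [16]. The proof of Lemma 3 compares an iterate with its own past, as in [17], and compares two subgradient runs, as in [18]. The new ingredients are the law of the probes and the argument that drift cannot cheaply hide a stale model from a slow run and a fast run at once.

## III. Problem Formulation

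Let $\mathcal X\subset\mathbb R^d$ be convex and compact. In round $t$, client $i$ has weight $p_{i,t}$ and a convex loss $F_{i,t}$. The weights are nonnegative and sum to one. The global losses $F_t=\sum_ip_{i,t}F_{i,t}:\mathcal X\to[0,1]$ are continuous and fixed in advance. Let $x_t^*$ minimize $F_t$, with value $F_t^*$.

The server holds a model $x_t$ and announces a learning rate $\eta_t$. The clients report their losses at $x_t$ and take one local step. Aggregation yields a loss report $\ell_t$ and the next model $x_{t+1}$. The dynamic regret and the drift measures are

$$R_T=\sum_{t=1}^T\big(F_t(x_t)-F_t^*\big),\qquad \Delta=\sum_{t=2}^T\|F_t-F_{t-1}\|_\infty,\qquad L=\#\{t:F_t\ne F_{t-1}\}.$$

**Definition 1 (Scheduler).** A *scheduler* chooses $\eta_t\in[0,1]$ from $\ell_1,\dots,\ell_{t-1}$ and private random numbers. It is *loss-blind* if it ignores the reports.

We treat two settings.

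**Assumption 1 (Exact setting).** The Euclidean diameter of $\mathcal X$ is at most 1, and $\ell_t=F_t(x_t)$. The server projects the *FedAvg* average, so that $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_t\nabla F_t(x_t))$. Here $\nabla F_t$ is a fixed choice of subgradients of norm at most 1.

**Assumption 2 (Sampled setting).** The mirror map $\phi$ is 1-strongly convex for some norm. Its Bregman divergence $B_\phi$ is at most $1/2$ on $\mathcal X^2$ and, as in [1], convex in its second argument. Client $i$ uses a stochastic gradient $g_{i,t}$ of dual norm at most 1, and $g_t=\sum_ip_{i,t}g_{i,t}$. Given the past and the scheduler's random numbers, $g_t$ has mean in $\partial F_t(x_t)$, and $\ell_t\in[0,1]$ has mean $F_t(x_t)$. The update is either *FedOMD*,

$$x_{t+1}=\sum_ip_{i,t}\,\arg\min_{x\in\mathcal X}\big\{\eta_t\langle g_{i,t},x\rangle+B_\phi(x,x_t)\big\},$$

or, for $\phi=\frac12\|\cdot\|_2^2$, projected *FedAvg* with gradient $g_t$.

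**Remark 1.** We use a compact domain because a convex function bounded on all of $\mathbb R^d$ is constant. We charge the loss before the update, as the base-algorithm proofs in [1] do. No assumption is made on the drift of individual clients.

**Definition 2 (Near-stationarity).** An interval $I$ of rounds is *near-stationary* if $\|F_t-F_s\|_\infty\le|I|^{-1/2}$ for all $s,t\in I$. Subintervals inherit this property.

## IV. Algorithmic Framework

Time is divided into *blocks*. The planned length $N$ of a block is a power of two, and its *base rate* is $\eta=1/(\kappa\sqrt N)$. Its *windows* are the intervals obtained by repeatedly halving the planned block, including the block itself. For $N=8$, for example, round 3 lies in the windows $\{3\}$, $[3,4]$, $[1,4]$ and $[1,8]$.

The *energy* of a set $J$ of rounds is $Q(J)=\sum_{t\in J}\eta_t^2$. The parameters are $(\kappa,z)=(1,0)$ in the exact setting and $(\kappa,z)=(6\Lambda^{3/2},1)$ in the sampled setting, where $\Lambda=\log_2(2T)$.

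> **Algorithm 1: Random boosts within a block**
>
> 1. When a window $W$ begins, draw $U_W$ uniformly from $[0,1]$, independently of everything else. Put $\nu_W=|W|/N$ and $V_W=\max\{U_W,\nu_W\}$.
> 2. *Exact setting:* put $\theta_W=\eta V_W^{-1/4}$ if $U_W\le\frac12\sqrt{\nu_W}$, and $\theta_W=\eta$ otherwise.
>    *Sampled setting:* put $\theta_W=\eta V_W^{-1/2}$.
> 3. In round $t$, use $\eta_t=\max_{W\ni t}\theta_W$.

In both settings $\eta\le\theta_W\le|W|^{-1/2}$.

> **Algorithm 2: Solo-FL**
>
> 1. Begin an *epoch* with $N=1$.
> 2. Begin a block with $Z=0$. If $N>1$, let $\bar\ell$ and $Q^-$ be the mean report and the energy of the previous block, and set the *floor* $c=\bar\ell-6(1+Q^-)/(\eta N)$.
> 3. For $N$ rounds, train with the rates of Algorithm 1. If $N>1$, run the following tests after each round $t$, where $J$ is the part of the block played so far.
>    - **Test 1.** Update $Z\leftarrow\max\{0,Z+\eta_t(c-\ell_t)\}$. Raise an alarm if $Z>z$.
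>    - **Test 2.** Raise an alarm if $\eta\sum_{s\in J}(\ell_s-\bar\ell)>6(1+Q(J))$.
>
>    After an alarm, go to step 1.
> 4. Double $N$ and go to step 2.

An alarm resets only the scheduler, and the model carries on unchanged. In the exact setting, Test 1 simply checks whether $\ell_t<c$.

**Intuition behind the design.** Test 2 keeps the loss from staying far above the floor. The remaining danger is a *gap*: some model has loss $\gamma$ below the floor, and nobody notices.

Suppose a gap persists over a window of $n$ rounds. Imagine two runs through this window, one boosted to rate $\theta$ and one not. If the boosted run stays above the floor, convexity forces it to travel a distance of about $\gamma\theta n$. If both loss curves are flat, convexity also keeps the two runs close, so the slow run travels just as far. With its smaller steps it can do so only by descending steep slopes, and a steep descent with a flat loss curve requires large drift. In a near-stationary window, therefore, one of the two runs reveals the gap. The losses are fixed in advance and cannot depend on which run is played.

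## V. Main Results

Throughout, $C$ denotes an absolute constant that may change between occurrences. We fix a partition of $[1,T]$ into $K$ near-stationary intervals. The scheduler does not know it.

**Lemma 1.** *There is such a partition with $K=L+1$ in which the loss does not change within any interval. There is also one with $K\le1+(2T)^{1/3}\Delta^{2/3}$.*

The proof is in Appendix A.

### A. Base algorithm guarantees under random rates

Write $Q$ for the energy of all $N$ planned rounds of a block. Call the block *good* if the following hold for every interval $J$ of its played rounds and every $u\in\{x_1^*,\dots,x_T^*\}$:

$$\Big|\sum_{t\in J}\eta_t(\ell_t-F_t(x_t))\Big|\le z,\qquad \Big|\eta\sum_{t\in J}(\ell_t-F_t(x_t))\Big|\le z,\tag{1}$$

$$\sum_{t\in J}\eta_t\big(F_t(x_t)-F_t(u)\big)\le\tfrac32+\tfrac12Q(J).\tag{2}$$

In the sampled setting we also require $Q\le1$.

**Lemma 2.** *Given the history before a block, $\mathbb E Q\le10$. The block is always good in the exact setting. It is good with probability at least $1-T^{-2}$ in the sampled setting.*

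The proof is in Appendix A.

### B. Multi-scale probe analysis

**Lemma 3 (Two runs).** *In the exact setting, let $\eta=N^{-1/2}$. Let $W$ be a near-stationary interval of length $n\le N$, and put $\nu=n/N$. Suppose that $F_t(u)\le c-\gamma$ on $W$ for some $u\in\mathcal X$ and $\gamma>0$.*

*Start two FedAvg runs from the same point at the beginning of $W$. The run $(y_t)$ uses rates $\eta_t\ge\eta$. The run $(x_t)$ uses rates $\max\{\eta_t,\theta\}$, where $\eta\le\theta\le n^{-1/2}$. Suppose that both have loss at least $c$ throughout $W$. Put*

$$\rho=\min\{1,\eta n\gamma\},\qquad a=\eta\sum_{t\in W}(F_t(y_t)-c)+\sum_{t\in W}\eta_t^2+\nu .$$

*Then*

$$\rho^2\le216a+\min\big\{12\sqrt\nu,\ 24(\eta/\theta)^2\sqrt a\big\}.\tag{3}$$

*If the loss does not change within $W$, the minimum can be omitted.*

The proof is in Appendix B.

Now consider a block with $N>1$. The partition cuts its planned rounds in $[1,T]$ into consecutive *pieces* $I_1,I_2,\dots$. Each piece contains a window $W_j$ with $|W_j|\ge|I_j|/4$, because any $2^{r+1}-1$ consecutive rounds of the block contain a window of length $2^r$. Let $u_j=x_s^*$ for the first round $s$ of $I_j$, and define

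$$\gamma_j=\Big(c-\max_{t\in I_j}F_t(u_j)\Big)_+,\qquad \rho_j=\min\{1,\eta|W_j|\gamma_j\}.$$

These quantities are determined before the block begins. Let $A_j$ be the event that the block raises no alarm up to and including the last round of $W_j$. Put

$$S=\mathbf 1[\text{the block is good}]\sum_j\rho_j^2\,\mathbf 1_{A_j}.$$

For $N=1$, put $S=Q^-=0$.

**Lemma 4 (Undetected gaps).** *In both settings, given the history before the block, $\mathbb ES\le C(1+Q^-)$.*

The proof is in Appendix C.

**Interpretation.** The number $\rho_j$ measures the regret caused by the gap on piece $j$, in units of $1/\eta$. A single gap may well go unnoticed. Lemma 4 says that the squares of the unnoticed gaps have a bounded expected sum, however many pieces there are.

### C. Block regret analysis

**Lemma 5.** *Suppose the played rounds of a good block meet $b+1$ intervals of the partition. Then their regret is at most*

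$$\kappa\sqrt N\Big[18(1+Q+Q^-)+5\sqrt{(1+b)(1+S)}\Big].$$

The proof is in Appendix D.

### D. Dynamic regret analysis of Solo-FL

**Lemma 6.** *If all blocks are good, no epoch that ends in an alarm is near-stationary. In that case there are at most $K$ epochs.*

**Theorem 1.** *For every partition of $[1,T]$ into $K$ near-stationary intervals, Solo-FL satisfies $\mathbb ER_T\le C\kappa\sqrt{KT}$. In particular,*

$$\mathbb ER_T\le C\Psi\quad\text{in the exact setting},\qquad \mathbb ER_T\le C\Psi\log^{3/2}(2T)\quad\text{in the sampled setting}.$$

**Theorem 2.** *In the exact setting, omit the boosts, so that $\eta_t=\eta$ throughout each block. The resulting deterministic scheduler satisfies*

$$R_T\le C\min\Big\{\sqrt{(L+1)T},\ \Delta^{1/2}T^{3/4}+\sqrt T\Big\}.$$

The proofs are in Appendix E.

### E. Lower bounds

**Theorem 3.** *The following hold in the exact setting with $d=2$ and one client.*

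*(a) Let $1\le L<T$ and $\Delta\ge T^{-1/2}$. There is a loss sequence within these budgets on which every sequence of rates in $[0,1]$ has regret $\Omega(\Psi)$.*

*(b) Let $1\le R_0\le T/2$ and $1/R_0\le\Delta\le R_0$. Consider a deterministic or loss-blind scheduler whose expected regret is at most $R_0$ on every stationary sequence. On some sequence with total drift at most $\Delta$, its expected regret is at least $T\sqrt{\Delta/R_0}/864$.*

The proof is in Appendix F.

**Interpretation.** By part (a), Solo-FL matches, in the worst case and up to a constant, learning rates chosen with full knowledge of the losses. With $R_0=\Theta(\sqrt T)$, part (b) gives $\Omega(\Delta^{1/2}T^{3/4})$, which matches Theorem 2. Thus watching the loss is enough for the bound in $L$, while the bound in $\Delta$ also requires randomization. At $\Delta=1$, randomization improves the regret from $T^{3/4}$ to $T^{2/3}$.

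## VI. Conclusions

For convex losses, a learning-rate scheduler acting on one model can replace the instances of Master-FL, and in the exact setting it removes all logarithmic factors. The result assumes that the drift is fixed in advance and that bounds on the diameter and the gradients are known. Our lower bounds concern schedulers rather than arbitrary algorithms. We have not optimized the constants or run experiments. Whether noisy reports force a logarithmic factor remains open.

## Appendix A. Partitions and Good Blocks: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For the first partition, cut at every change. For the second, choose maximal near-stationary intervals from left to right, with lengths $n_1,\dots,n_K$. For $i<K$, the $i$th interval together with the next round carries drift $\delta_i>(n_i+1)^{-1/2}\ge(2n_i)^{-1/2}$. Since $\sum_i\delta_i\le\Delta$, Hölder's inequality gives

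$$K-1\le\sum_{i<K}\delta_i^{2/3}(2n_i)^{1/3}\le\Delta^{2/3}(2T)^{1/3}.\qquad\blacksquare$$

**Proof of Lemma 2.** In both settings, for every $u\in\mathcal X$,

$$\eta_t\langle g_t,x_t-u\rangle\le B_\phi(u,x_t)-B_\phi(u,x_{t+1})+\eta_t^2/2.\tag{4}$$

For *FedAvg* this is the usual projected gradient inequality, with $B_\phi(u,x)=\frac12\|u-x\|^2$ and, in the exact setting, $g_t=\nabla F_t(x_t)$. For *FedOMD*, average the usual mirror descent inequalities of the clients and use convexity of $B_\phi(u,\cdot)$.

*Exact setting.* Condition (1) is trivial, and (2) follows by summing (4). Each round lies in at most one window with $\nu_W=2^{-i}$. Hence

$$\mathbb E\eta_t^2\le\eta^2\Big(1+\sum_{i\ge0}\int_0^{2^{-i/2}/2}v^{-1/2}\,dv\Big)=\eta^2\Big(1+\sqrt2\sum_{i\ge0}2^{-i/4}\Big)\le\frac{10}N .$$

*Sampled setting.* A block of planned length $N$ is preceded by $N-1$ rounds of its epoch, so $N\le T$. We have $\kappa^2Q\le X:=\sum_W\nu_W/V_W$, a sum of independent variables in $[0,1]$. Since $\mathbb E[1/V_W]=1+\ln(1/\nu_W)$,

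$$\mathbb EX=\sum_{i=0}^{\log_2N}(1+i\ln2)\le\Lambda^2 .$$

Thus $\mathbb EQ\le1$. Also $\mathbb Ee^X\le e^{(e-1)\Lambda^2}$. By Markov's inequality, $X\le5\Lambda^2$ except with probability $e^{-3\Lambda^2}\le(2T)^{-4}$. On that event $Q\le5/(36\Lambda)$.

Condition on values of the $U_W$ for which this bound holds. The rates of the block are then fixed. For a fixed interval $J$, consider the two sums in (1) and the $T$ sums

$$\sum_{t\in J}\eta_t\big\langle\mathbb E[g_t\mid\text{past}]-g_t,\ x_t-x_s^*\big\rangle,\qquad s\le T,$$

with all terms after an alarm set to zero. Each is a martingale whose $t$th increment lies in a predictable interval of length at most $2\eta_t$. By the Azuma–Hoeffding inequality, each exceeds 1 in absolute value with probability at most $2e^{-1/(2Q)}\le2(2T)^{-5}$.

If none does, then (1) holds and (4) gives (2). The total failure probability is at most $(2T)^{-4}+2T^2(T+2)(2T)^{-5}\le T^{-2}$. $\blacksquare$

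## Appendix B. Comparing Two Runs: Proof of Lemma 3

Write $\eta_t'=\max\{\eta_t,\theta\}$, and put

$$h=\sum_{t\in W}(F_t(y_t)-c),\qquad q=\sum_{t\in W}\eta_t^2,\qquad q'=\sum_{t\in W}\eta_t'^2\le q+n\theta^2 .$$

If $q\ge1$, the claim is trivial. So assume $q<1$, which gives $q'\le2$. Let $e$ be the round following $W$.

*Step 1: the runs stay close.* Convexity gives

$$\langle\nabla F_t(x_t),x_t-y_t\rangle\ge F_t(x_t)-F_t(y_t)\ge\langle\nabla F_t(y_t),x_t-y_t\rangle .$$

Since projection is nonexpansive,

$$\|x_{t+1}-y_{t+1}\|^2\le\|x_t-y_t\|^2+2(\eta_t'-\eta_t)\big(F_t(y_t)-F_t(x_t)\big)+4\eta_t'^2 .$$

We have $0\le\eta_t'-\eta_t\le\theta$, and both losses are at least $c$. The middle term is therefore at most $2\theta(F_t(y_t)-c)$. Summing, for all $t\le e$,

$$\|x_t-y_t\|^2\le2\theta h+4q'.\tag{5}$$

*Step 2: the slow run moves little.* Among the first $\lceil n/2\rceil$ rounds of $W$, choose $s$ with $F_s(y_s)-c\le2h/n$. Let $P$ and $P'$ be the sums of $\eta_t$ and $\eta_t'$ over $s\le t<e$. Then

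$$P'\ge\max\{P,\ n\theta/2\},\qquad P\le\sqrt{nq}.$$

Near-stationarity gives $F_t(y_s)-F_t(y_t)\le2h/n+n^{-1/2}$ for $t\in W$. Summing (4) for the slow run with comparator $y_s$ yields

$$\|y_e-y_s\|^2\le4Ph/n+2P/\sqrt n+q.\tag{6}$$

*Step 3: the fast run moves far.* Sum (4) for the fast run over $s\le t<e$ with comparator $u$. Since the diameter is at most 1 and $q'\le2$,

$$\gamma P'\le\tfrac12\big(\|x_s-u\|^2-\|x_e-u\|^2+q'\big)\le\|x_e-x_s\|+\sqrt{q'} .$$

*Step 4: combining the bounds.* Use $\|x_e-x_s\|\le\|x_e-y_e\|+\|y_e-y_s\|+\|y_s-x_s\|$ together with (5) and (6). Squaring gives

$$\gamma^2P'^2\le3\Big[4(2\theta h+4q')+\Big(\frac{4Ph}n+\frac{2P}{\sqrt n}+q\Big)+q'\Big]\le24\theta h+54q'+\frac{12Ph}n+\frac{6P}{\sqrt n}.$$

Multiply by $\lambda=(\eta n/P')^2$. This factor satisfies $\lambda\le4\eta^2/\theta^2$ and $\lambda P\le2\eta n$. The first three terms become at most $96\eta h$, $216(q+\nu)$ and $24\eta h$, and their sum is at most $216a$.

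The last term becomes at most $12\eta\sqrt n=12\sqrt\nu$. Since $P\le\sqrt{nq}$, it is also at most $24(\eta/\theta)^2\sqrt q$. This proves (3). If the loss does not change within $W$, the term $2P/\sqrt n$ is absent from (6), and so is the last term. $\blacksquare$

## Appendix C. Undetected Gaps: Proof of Lemma 4

**Two consequences of the tests.** Consider a good block with $N>1$, and let $\mathcal B$ be its played rounds, excluding an alarm round. Test 2, condition (1) and the definition of $c$ give

$$\eta\sum_{t\in\mathcal B}(F_t(x_t)-c)\le13+6Q+6Q^-.\tag{7}$$

Test 1 gives $\sum_{t\in J}\eta_t(c-\ell_t)\le z$ for every interval $J\subset\mathcal B$. Adding (1) and (2) with $u=u_j$, we obtain

$$\gamma_j\sum_{t\in J}\eta_t\le\tfrac72+\tfrac12Q(J)\qquad\text{for every interval }J\subset I_j\cap\mathcal B.\tag{8}$$

From now on we condition on the history before the block and discard the indices with $\gamma_j=0$. We write $U_j,V_j,\nu_j$ for the quantities attached to $W_j$.

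**Sampled setting.** Suppose the block is good and $A_j$ occurs. On $W_j$ we have $\eta_t\ge\eta V_j^{-1/2}$, so (8) gives $\rho_j^2\le16V_j$.

Put $\pi_j=\rho_j^2/16$, and call $j$ *heavy* if $\pi_j>\nu_j$. The other indices contribute at most $16\sum_j\nu_j\le16$ to $S$. If a heavy $j$ contributes, then $U_i\ge\pi_i$ for every heavy $i<j$, because $A_j\subset A_i$. By independence,

$$\mathbb ES\le16+16\sum_{j\text{ heavy}}\pi_j\prod_{i<j,\ i\text{ heavy}}(1-\pi_i)\le32 .$$

**Exact setting.** On $A_j$, define from the actual run

$$a_j=\eta\sum_{t\in W_j}(F_t(x_t)-c)+Q(W_j)+\nu_j .$$

Test 1 ensures that $F_t(x_t)\ge c$ on $\mathcal B$. Hence $a_j\ge0$, and (7) gives

$$\sum_ja_j\mathbf 1_{A_j}\le14+7Q+6Q^-.\tag{9}$$

Let $D_j$ be the event that the block ends with an alarm in $W_j$. We claim that

$$\rho_j^2\,\mathbb P(A_j)\le48\,\mathbb P(D_j)+640\,\mathbb E[a_j\mathbf 1_{A_j}].\tag{10}$$

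First suppose that $\rho_j^2\ge24\sqrt{\nu_j}$. On $A_j$, apply Lemma 3 with $\theta=\eta$ and both runs equal to the actual run. This gives $\rho_j^2\le216a_j+\rho_j^2/2$, which implies (10).

Now suppose that $\rho_j^2<24\sqrt{\nu_j}$. We prove (10) conditionally on all the $U_W$ other than $U_j$. These determine the run before $W_j$. If that run has already raised an alarm, both sides of (10) vanish.

Otherwise, let $y$ be the run through $W_j$ that occurs when $U_j>\frac12\sqrt{\nu_j}$. This event has probability at least $1/2$. If $y$ raises no alarm in $W_j$, let $a$ be its value of $a_j$. There are three cases.

1. The run $y$ raises an alarm in $W_j$. Then $\mathbb P(D_j)\ge1/2\ge\rho_j^2/2$.
2. It raises no alarm, and $a\ge\rho_j^2/320$. Then $\mathbb E[a_j\mathbf 1_{A_j}]\ge\rho_j^2/640$.
3. It raises no alarm, and $a<\rho_j^2/320$. Consider any $U_j\le\rho_j^2/48$. This value is below $\frac12\sqrt{\nu_j}$, so $W_j$ is boosted to a rate $\theta$ with $(\eta/\theta)^2=\sqrt{V_j}$. Moreover $V_j\le U_j+\nu_j\le U_j+a$. If the boosted run also raised no alarm in $W_j$, Lemma 3 would give
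$$\rho_j^2\le216a+24\sqrt{V_ja}\le228a+12V_j\le240a+12U_j<\rho_j^2 ,$$
a contradiction. Therefore $\mathbb P(D_j)\ge\rho_j^2/48$.

This proves (10). The events $D_j$ are disjoint, so summing (10) and using (9) and Lemma 2 gives $\mathbb ES\le48+640(84+6Q^-)$. $\blacksquare$

## Appendix D. Block Regret: Proof of Lemma 5

The case $N=1$ is trivial. For $N>1$, an alarm round costs at most 1. For $t\in I_j$, near-stationarity gives $c-F_t^*\le\gamma_j+2|I_j|^{-1/2}$. Put $n_j=|I_j\cap\mathcal B|$. By (7), $\eta$ times the regret of the block is at most

$$14+6Q+6Q^-+\sum_j\eta\gamma_jn_j+2\eta\sum_j\sqrt{n_j}.$$

By (8), $\eta\gamma_jn_j\le4+Q(I_j)$. Since also $n_j\le4|W_j|$, we get $\eta\gamma_jn_j\le4\rho_j+Q(I_j)$.

At most $1+b$ indices have $n_j>0$, and $A_j$ holds for all of them except possibly the last. The Cauchy–Schwarz inequality therefore gives

$$\sum_j\eta\gamma_jn_j\le4+Q+4\sqrt{(1+b)S},\qquad 2\eta\sum_j\sqrt{n_j}\le2\sqrt{1+b}.$$

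The lemma follows from $2+4\sqrt S\le5\sqrt{1+S}$. $\blacksquare$

## Appendix E. Epochs and Total Regret: Proofs of Lemma 6 and Theorems 1 and 2

**Proof of Lemma 6.** Let $\mathcal E=[t_0,t]$ be the current epoch up to round $t$, and suppose it is near-stationary. We show that neither test fires in round $t$.

Put $\omega=|\mathcal E|^{-1/2}$ and $\beta=F_{t_0}^*-\omega$. For $s\in\mathcal E$ we have $F_s\ge\beta$ everywhere and $F_s(x_{t_0}^*)\le\beta+2\omega$. Let $J\subset\mathcal E$ be an initial segment of a block with base rate $\eta_0$. By (2) and Cauchy–Schwarz,

$$0\le\eta_0\sum_{s\in J}(F_s(x_s)-\beta)\le\sum_{s\in J}\eta_s(F_s(x_s)-\beta)\le\tfrac32+\tfrac12Q(J)+2\omega\sqrt{|J|Q(J)} .$$

The last term is at most $1+Q(J)$. Together with (1), this gives

$$-1\le\eta_0\sum_{s\in J}(\ell_s-\beta)\le\tfrac72+\tfrac32Q(J).\tag{11}$$

Let the current block have planned length $N>1$ and base rate $\eta$. The previous block has length $N/2$ and base rate $\sqrt2\,\eta$. Applying (11) to it gives

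$$-\sqrt2\le\eta N(\bar\ell-\beta)\le6(1+Q^-).$$

The upper bound shows that $c\le\beta\le F_s(x_s)$ on $\mathcal E$. By (1), Test 1 does not fire. The lower bound and (11) show that the statistic of Test 2 is at most $\frac72+\frac32Q(J)+\sqrt2$, so Test 2 does not fire either.

Every epoch that ends in an alarm therefore crosses one of the $K-1$ boundaries of the partition. Epochs are disjoint, so there are at most $K$ in total. $\blacksquare$

**Proof of Theorem 1.** Let $M$ be the number of epochs. In the sums below, $N,b,Q,Q^-,S$ range over all blocks. Within an epoch, the planned lengths are $1,2,4,\dots$, and none exceeds the length of the epoch. Hence

$$\sum N\le2T,\qquad\sum\sqrt N\le4\sqrt{MT},\qquad\sum b\le K.\tag{12}$$

By Lemma 2, all blocks are good except with probability at most $1/T$. The exceptional event contributes at most 1 to $\mathbb ER_T$, and Lemma 6 gives $\mathbb EM\le K+1$.

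Put $Y=1+Q+Q^-+S$. Whether a block begins, and its planned length, are determined by the preceding history. For $\alpha\in\{\frac12,1\}$ we also have $\sum N^\alpha Q^-\le2\sum N^\alpha Q$. Lemmas 2 and 4 therefore give

$$\mathbb E\sum N^\alpha Y\le C\,\mathbb E\sum N^\alpha .$$

By Lemma 5, a good block costs at most $C\kappa(\sqrt N\,Y+\sqrt{bNY})$. Using (12), Cauchy–Schwarz and Jensen's inequality,

$$\mathbb ER_T\le1+C\kappa\Big(\sqrt{T\,\mathbb EM}+\sqrt{K\,\mathbb E\textstyle\sum NY}\Big)\le C\kappa\sqrt{KT}.$$

The bounds in terms of $\Psi$ follow from Lemma 1. $\blacksquare$

**Proof of Theorem 2.** Without boosts, every block is good and $Q,Q^-\le1$. Lemmas 5 and 6 and inequalities (9) and (12) still hold, since their proofs do not use the law of the boosts. Lemma 3 with $\theta=\eta$ gives $\rho_j^2\le216a_j+12\sqrt{\nu_j}$ on $A_j$.

For the first partition of Lemma 1, the term $12\sqrt{\nu_j}$ is absent. Then $S\le C$ by (9), and Lemma 5 with (12) gives $R_T\le C\sqrt{(L+1)T}$.

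For the second partition, $A_j$ holds for at most $1+b$ indices and $\sum_j\nu_j\le1$. Hence $S\le C\sqrt{1+b}$, and each block costs at most $C\sqrt N(1+b^{3/4})$. By (12) and Cauchy–Schwarz,

$$R_T\le CK^{3/4}\sqrt T\le C\big(\sqrt T+\Delta^{1/2}T^{3/4}\big).\qquad\blacksquare$$

## Appendix F. Lower Bounds: Proof of Theorem 3

Let $\mathcal X=[-\frac13,\frac13]^2$ and write $x_t=(v_t,w_t)$. Fix an integer $1\le k\le T/2$, and put $m=\lfloor T/(2k)\rfloor\ge T/(4k)$. Let the signs $\sigma_t\in\{\pm1\}$ alternate over $2k$ consecutive stretches of length $m$, and keep their last value afterwards. For $\gamma\in[0,\frac12]$ and $\bar w_t\in[-\frac13,\frac13]$, define

$$F_t(v,w)=\tfrac12+\tfrac12|v|+\gamma\sigma_t(w-\bar w_t).$$

At $v=0$, choose the subgradient whose first coordinate is $\frac12$. These losses take values in $[0,1]$ and satisfy Assumption 1. The regret in round $t$ is the sum of the two nonnegative terms $\frac12|v_t|$ and $\gamma(\sigma_tw_t+\frac13)$.

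Let $P=\sum_{t<T}\eta_t$. Each step either moves $v$ by $\eta_t/2$ or ends with $|v|=\frac13$. Hence $|v_t|+|v_{t+1}|\ge\eta_t/3$, and

$$R_T\ge P/12.\tag{13}$$

Each step moves $w$ by at most $\gamma\eta_t$. Pair every round $t$ of an odd-numbered stretch with round $t+m$. The pair costs at least $\gamma(\frac23-|w_{t+m}-w_t|)$. Each step lies between the two rounds of at most $m$ pairs, so

$$R_T\ge\gamma m\big(\tfrac23k-\gamma P\big).\tag{14}$$

In particular, $R_T\ge\gamma T/12$ whenever $\gamma P\le k/3$.

**Part (a).** Take $\bar w_t=0$, $k=\lfloor\min\{(L+1)/2,\ \Delta^{2/3}T^{1/3}\}\rfloor$ and $\gamma=\frac12\sqrt{k/T}$. There are $2k-1\le L$ changes, and the total drift is at most $k^{3/2}/\sqrt T\le\Delta$. Apply (14) if $\gamma P\le k/3$, and (13) otherwise. In both cases $R_T\ge\sqrt{kT}/24=\Omega(\Psi)$.

**Part (b).** On the stationary sequence with $\gamma=0$, inequality (13) gives $\mathbb EP\le12R_0$. Now take $k=\lfloor\sqrt{\Delta R_0}\rfloor$ and $\gamma=k/(36R_0)$. We choose $\bar w_t$ so that the rates have the same law as on the stationary sequence.

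For a loss-blind scheduler, take $\bar w_t=0$. For a deterministic scheduler, take the rates it uses on the stationary sequence. Let $\bar w_t$ be the trajectory of the second coordinate under these rates and the slopes $\gamma\sigma_t$. This trajectory can be computed in advance. The two coordinates evolve separately, so induction on $t$ shows that $w_t=\bar w_t$ and that every report equals the stationary report. The rates are therefore unchanged.

In both cases $\gamma\,\mathbb EP\le k/3$. Taking expectations in (14),

$$\mathbb ER_T\ge\frac{\gamma T}{12}=\frac{kT}{432R_0}\ge\frac T{864}\sqrt{\frac\Delta{R_0}} .$$

It remains to check the drift. There are fewer than $2k$ sign changes, each contributing at most $4\gamma/3$. Every other round contributes $\gamma|\bar w_t-\bar w_{t-1}|$. These terms vanish in the loss-blind case and sum to at most $\gamma^2P\le\gamma k/3$ in the deterministic case. The total drift is at most $3k\gamma=k^2/(12R_0)\le\Delta$. $\blacksquare$
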